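# ABO: Age-Based Offloading with Stretched Deadlines Is Nearly Clairvoyant for Poisson Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delay guarantees for online task offloading usually come with a utility gap that has one term per device. Such a gap says little when many devices each generate few tasks per deadline. We prove a guarantee that does not depend on the number of devices. Indivisible tasks arrive in independent Poisson streams with arbitrary rates, values and deadlines. The task sets that can be offloaded in a slot form any downward-closed family, which may change arbitrarily over time, independently of the arrivals. Our rule offloads the feasible set of largest weighted age and drops a task after $K$ times its deadline. It uses no statistics.

If tasks are executed in the slot in which they are offloaded, the rule earns in the long run a fraction $1-O((\log^2K/K)^{1/3})$ of the value of the best clairvoyant schedule with the original deadlines. The implied constant is absolute. The loss is at most $4/\sqrt K$ for a common deadline. It is at most $1/K$ under matroid constraints, where we show that order $1/K$ is unavoidable. With queues at the servers, each holding tasks of one deadline, the general bound holds with stretch $3K$ and an additional loss of a vanishing fraction of peak server capacity.

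## 1 Introduction

An edge system has to deliver tasks with different deadlines over shared, fluctuating channels, usually without a statistical model of those channels. Yue et al. [1] formulate this as utility maximization under worst-case delay constraints and propose the drift-plus-penalty algorithm TODG. For i.i.d. inputs they bound its gap to the optimum of a transformed problem [1, Theorem 2]. The bound contains one term for each device, and it is governed by the smallest buffer in the system.

This leaves open how close an online scheduler can come to the deadline-constrained optimum itself. The question matters most when devices are numerous and individually quiet. The per-device terms can then exceed the entire utility. Queue lengths are mostly zero or one, so they also carry little information about congestion.

We show that a constant-factor relaxation of the deadlines is enough for Poisson traffic. The factor depends only on the desired accuracy, and no extra capacity is used. The scheduler is a version of the classical delay-based MaxWeight rule, which we call Age-Based Offloading (ABO).

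Our contributions are as follows. They assume Poisson arrivals, tasks transmitted within one slot, additive values, and an environment independent of the arrivals.

- Without server queues, ABO with stretch $K$ loses a fraction $O((\log^2K/K)^{1/3})$ of the clairvoyant value (Theorem 2). The bound is uniform over network sizes, interference constraints, loads, values and deadlines. The channels need not be stationary or ergodic.
- The same theorem covers the two-stage architecture of [1] when each server queue has one deadline. It then has an additive term proportional to server capacity. No purely multiplicative guarantee is possible there.
- Without server queues, the loss is at most $4/\sqrt K$ for a common deadline (Theorem 3) and at most $1/K$ under matroid constraints (Theorem 4). On some matroid instance every online policy loses at least $1/(64K)$ (Theorem 5).

The main step is to show that ABO's backlog contains an exact Poisson sample whose members are, on average, about as old as tasks are when ABO serves or drops them. A clairvoyant schedule can be replayed on that sample.

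Section 2 reviews earlier work, Section 3 gives the model, and Section 4 the algorithm. Section 5 proves the guarantees, Section 6 establishes their limits, and Section 7 concludes.

## 2 Related Work

Scheduling by age is classical. Oldest-cell-first [2] and modified largest weighted delay first [3] are throughput optimal. Neely obtains worst-case delay bounds with vanishing utility gaps, using persistent virtual queues [4] or head-of-line delays and dropping [5]. The algorithm of [5] is the closest to ours. His universal scheduling theorem [6] allows arbitrary sample paths and a lookahead benchmark. The gaps in [1], [4], [5] and [6] are additive and grow with the number of queues.

A second line of work keeps the deadlines fixed. Hou, Borkar and Kumar [7] give optimal policies for frame-synchronized traffic. For Markov traffic and fading on general interference graphs, Tsanikidis and Ghaderi [8] show that deficit-based MaxWeight has efficiency ratio $1/2$, and that randomization does slightly better. Their traffic is more general than ours and their deadlines are not relaxed.

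Resource augmentation in scheduling was popularized by Kalyanasundaram and Pruhs [9]. Awerbuch, Brinkmann and Scheideler [10] obtain near-optimal adversarial throughput with enlarged buffers, which do not by themselves bound delay.

**Table 1. Comparison with the closest guarantees.**

| Work | Channels | Benchmark | Guarantee |
|---|---|---|---|
| [1], [4], [5] | i.i.d. | optimum of a long-run rate problem | additive gap, grows with the number of queues |
| [6] | arbitrary | finite lookahead | additive gap, grows with the number of queues |
| [8] | Markov | best causal policy, same deadlines | ratio slightly above $1/2$ on general graphs |
| This paper (Poisson tasks, no server queues) | arbitrary, independent of arrivals | clairvoyant, deadlines shorter by a factor $K$ | ratio tends to 1 with $K$, uniformly in the network |

Our proofs borrow several ideas. Splitting a value into a price and a surplus is standard in online matching [11]. Lemma 1 follows the pattern of the spatial Markov property for Poisson hulls [12]. Our conditional law is not Poisson, however, because two tasks can change a schedule together when neither does alone. The server tolls use the usual quadratic drift argument, as in [4].

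## 3 System Model

Time is slotted, $t=1,2,\dots$. There are finitely many task classes $n$ and virtual machines (VMs) $m$. A class may represent one kind of task on one device.

Class $n$ has a rate $\lambda_n>0$, a value $v_n>0$ and an integer deadline $D_n\ge1$. The numbers of arrivals are independent across classes and slots, and are Poisson with mean $\lambda_n$. A task arriving in slot $r$ has *age* $t-r+1$ in slot $t$. Each task carries an independent uniform identifier in $[0,1]$. A subscript $j$ on a class parameter refers to the class of task $j$.

### 3.1 Transmission Model

An *action* is a set of pairs $(j,m)$, each sending a distinct waiting task $j$ to a VM $m$. It is feasible in slot $t$ if its vector of counts, indexed by class and VM, belongs to a set $\mathcal F_t$. We require only that $\mathcal F_t$ be nonempty and downward closed.

For indivisible tasks this includes the transmission model of [1]: devices are matched to channels, and each matched device sends one server as many tasks as the channel can carry. It also includes interference graphs, SINR constraints and per-slot computing limits.

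### 3.2 Task Buffer Model

Tasks wait at their devices until they are offloaded or dropped. An *unbuffered* VM completes a task in the slot in which it receives it. A *buffered* VM keeps a queue and can complete an integer number $u_m(t)\ge 0$ of tasks in slot $t$, including tasks just received.

**Assumption 1.** The *environment* $(\mathcal F_t,(u_m(t))_m)_{t\ge1}$ is independent of the arrivals and their identifiers.

**Assumption 2.** All classes that can be sent to a buffered VM $m$ have the same deadline $D_m$ and have values at most $\beta_m$. For some integer $\Gamma_m\ge1$, we have $u_m(t)\le\Gamma_m$, and no feasible action sends more than $\Gamma_mD_m$ tasks to $m$.

The last condition can be imposed without changing the optimum, since a larger batch cannot be finished on time. Put $\Lambda=\sum_{m\text{ buffered}}\beta_m\Gamma_m$. Thus $\Lambda=0$ when there are no server queues.

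### 3.3 Task Offloading Problem

A clairvoyant scheduler knows all arrivals and the whole environment. It earns $v_n$ for each class-$n$ task completed by slot $T$ at age at most $D_n$. Let $U^*$ be the expectation of its optimal earnings.

An online policy sees only the past, the current arrivals and the current set $\mathcal F_t$. It has *stretch* $K$ if it completes class-$n$ tasks only at ages at most $KD_n$. Let $U$ be the expected value it completes by slot $T$.

Throughout, $O(1)$ denotes a boundary term that is bounded independently of $T$ and of the environment. It may depend on the other parameters.

## 4 ABO: Age-Based Offloading

Fix an integer $K\ge3$ and define

$$
A_n=KD_n,\qquad p=\lceil\ln K\rceil,\qquad y=3p^2,\qquad \varepsilon=(y/K)^{1/3},\qquad F=\max\{1,\lfloor1/\varepsilon\rfloor\}.
$$

A waiting task $j$ of age $a$ *bids* $b_j(t)=v_ja/A_j$.

For a buffered VM, let $Z_m(t)$ be its backlog at the start of slot $t$, with $Z_m(1)=0$. Let $I_m(t)$ be the number of tasks it receives in that slot. Its *toll* $\sigma_m(t)$ and *drop quota* $d_m(t)$ are given by

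$$
B_m=\frac{KD_m\Gamma_m}{F},\qquad \sigma_m(t)=\frac{\beta_mZ_m(t)}{B_m},\qquad d_m(t)=\Big\lfloor\frac{\Gamma_mt}{F}\Big\rfloor-\Big\lfloor\frac{\Gamma_m(t-1)}{F}\Big\rfloor\le\Gamma_m .
$$

Unbuffered VMs have toll zero.

**Algorithm 1 (ABO).** In each slot $t$:

1. Take the feasible action maximizing $\sum_{(j,m)}(b_j(t)-\sigma_m(t))$, and call the maximum $P_t$. Break ties by a fixed total order on actions, such as the lexicographic order of their identifiers and VM indices.
2. Drop every class-$n$ task of age $A_n$ that is still at its device.
3. At each buffered VM, complete up to $u_m(t)$ tasks and then drop up to $d_m(t)$ more, both in FIFO order.

The empty action is feasible, so $P_t\ge0$. The backlogs satisfy

$$
Z_m(t+1)=\big(Z_m(t)+I_m(t)-u_m(t)-d_m(t)\big)_+ . \tag{1}
$$

In the model of [1], with one class per device and $\Gamma_mD_m$ at least what the channels can deliver, step 1 is a bipartite matching between devices and channels. The reduction is that of [1, Lemma 6].

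## 5 Performance Analysis

We first establish the delay guarantee, then the lemmas needed for the utility bound. By Assumption 1 we may condition on the environment and treat it as deterministic.

**Theorem 1.** *Under Assumption 2, $Z_m(t)+I_m(t)\le2B_m$ for all buffered $m$ and all $t$. ABO has stretch $K$ if all VMs are unbuffered, and stretch $3K$ in general.*

*Proof.* If $Z_m(t)>B_m$, the toll exceeds every bid, so $I_m(t)=0$. By induction, $Z_m(t)+I_m(t)\le B_m+\Gamma_mD_m\le2B_m$. The drop quotas of any $2KD_m$ consecutive slots total at least $\lfloor2B_m\rfloor$. Hence a task spends at most $2KD_m$ slots at its VM, after at most $KD_m$ slots at its device. ∎

Let $V$ be the expected value that ABO offloads by slot $T$. If task $j$ is offloaded at age $a_j$, call $v_j(1-a_j/A_j)$ its *surplus*. Let $\Psi$ be the expected total surplus up to slot $T$. Value equals bid plus surplus, so

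$$
V=\sum_{t\le T}\mathbb EP_t+\Psi+\sum_{m\text{ buffered}}\ \sum_{t\le T}\mathbb E[\sigma_m(t)I_m(t)]. \tag{2}
$$

We bound $P_t$ from below by exhibiting another feasible action. Until the end of the proof of Theorem 2, assume $\varepsilon\le1/9$ and put $R=yF$. Then

$$
y\ge12,\qquad 1/F\le2\varepsilon,\qquad yF^2/K\le\varepsilon. \tag{3}
$$

### 5.1 Frames and the Reference Schedule

The *level* of class $n$ is $\lceil\log_2D_n\rceil$. For each $k$ from 0 to the largest level, partition time into consecutive *frames* of length $F2^k$. All levels use a common offset, so the partitions are nested. Keep the top-level frames contained in $(\max_nA_n,T]$, together with their subframes. They cover all but $O(1)$ slots of $[1,T]$.

Frame $\nu$ starts in slot $t_\nu$ and has length $\ell_\nu$. Every class of its level satisfies

$$
FD_n\le\ell_\nu<2FD_n\le A_n .
$$

Take an independent copy of the arrivals, called the *reference system*. Name its $i$th class-$n$ arrival in slot $r$ by $(n,r,i)$. Fix an optimal clairvoyant schedule for it that offloads only tasks it completes on time.

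Delete every pair whose task does not both arrive and get offloaded within a single kept frame of its level. For a uniformly random offset, a frame boundary separates arrival from offloading with probability at most $1/F$. We may therefore fix an offset for which the remaining actions $\alpha_t^*$ have expected total value at least

$$
(1-1/F)\,U^*-O(1). \tag{4}
$$

If $m$ is buffered and $\nu$ has the level of its classes, the deadlines imply

$$
\#\{\text{tasks sent to }m\text{ during }\nu\}\le\sum_{t\in\nu}u_m(t)+\Gamma_mD_m\le2\Gamma_m\ell_\nu. \tag{5}
$$

Let $Y_\nu$ be the array of reference arrival counts in the slots of $\nu$, for the classes of its level. These arrays are independent. Write $Y[t]=(Y_\nu)_{\nu\ni t}$.

### 5.2 A Poisson Sample Inside the Backlog

For the analysis only, give every real task an independent uniform *label* in $[0,1]$ for each frame of its level. A *probe* of $\nu$ is a task $j$ of that level such that:

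- $j$ is waiting in slot $t_\nu$, before the action is taken;
- its age then is at most $A_j-\ell_\nu$;
- its $\nu$-label is at most $1/R$.

Let $\mathcal V_\nu$ consist of the tasks that left their devices before $t_\nu$, together with the probes of all frames strictly containing $\nu$. Tasks are recorded with all their marks. For classes of the level of $\nu$ and $1\le a\le A_n-\ell_\nu$, let $X_{n,a}$ count the waiting class-$n$ tasks of age $a$ in slot $t_\nu$.

**Lemma 1.**

*(i) Given $\mathcal V_\nu$, the array $X$ has a coordinatewise nonincreasing density with respect to independent Poisson variables of means $\lambda_n$. Given also $X$, the $\nu$-labels of these tasks are independent and uniform.*

*(ii) $\mathcal V_\nu$ determines all actions before $t_\nu$. For each $\mu\supsetneq\nu$, it also determines $\mathcal V_\mu$ and the probes of $\mu$.*

*Proof.* Let $\xi$ be the marked Poisson process of real tasks up to slot $T$, with finite intensity measure $\pi$. Regard $\mathcal V=\mathcal V_\nu$ as a function of $\xi$.

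Delete any tasks that have not left their devices before $t_\nu$. By induction on the slots before $t_\nu$, the tolls are unchanged and the chosen action is still available. It is therefore still chosen. Consequently

$$
\mathcal V(\xi)\subseteq\xi'\subseteq\xi\quad\Longrightarrow\quad\mathcal V(\xi')=\mathcal V(\xi). \tag{6}
$$

In particular, running ABO on $\mathcal V$ alone reproduces the history before $t_\nu$. This proves (ii).

Write $f(\mathcal V,\xi\setminus\mathcal V)=\sum_{\eta\subseteq\xi}f(\eta,\xi\setminus\eta)\mathbf 1\{\mathcal V(\xi)=\eta\}$. For measurable $f\ge0$, the multivariate Mecke equation [13, Theorem 4.4] gives

$$
\mathbb Ef(\mathcal V,\xi\setminus\mathcal V)=\sum_{i\ge0}\frac1{i!}\int\mathbb E\big[f(\eta,\xi)\mathbf 1\{\mathcal V(\eta\cup\xi)=\eta\}\big]\,\pi^i(d\eta).
$$

So, given $\mathcal V=\eta$, the remaining tasks form a Poisson process conditioned on the event $\{\zeta:\mathcal V(\eta\cup\zeta)=\eta\}$. By (6), this event is preserved by deleting tasks. It does not involve the $\nu$-labels.

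The remaining tasks of the level of $\nu$ that have arrived by $t_\nu$ are exactly the waiting ones. The density of $X$ is thus proportional to the probability of the event given these counts, which is nonincreasing. ∎

We now build artificial tasks, called *copies*, for each frame. Each frame has its own independent auxiliary randomness. Let $\mathcal G_\nu$ be generated by $\mathcal V_\nu$ and the auxiliary randomness of the frames strictly containing $\nu$.

**Lemma 2.** *From $\mathcal V_\nu$, the probes of $\nu$ and its auxiliary randomness, one can construct a finite set of copies. Each copy $j$ has a class of the level of $\nu$, an arrival slot in $\nu$, and a credit $q_j\in[0,A_j-\ell_\nu]$. Moreover:*

*(i) Given $\mathcal G_\nu$, the array $\hat Y_\nu$ of copy counts has the law of $Y_\nu$.*

*(ii) Copies with $q_j\ge R\ell_\nu$ have distinct partners. The partner of $j$ is a probe of the same class whose age in slot $t_\nu$ is at least $q_j-R\ell_\nu$.*

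*(iii) The credits satisfy*

$$
\mathbb E\sum_\nu\ \sum_{j\text{ copy of }\nu}v_j\,\frac{A_j-\ell_\nu-q_j}{A_j}\le\Psi .
$$

*Proof.* Write $\ell=\ell_\nu$, condition on $\mathcal G_\nu$, and let $\varphi$ be the density from Lemma 1. Let $X(s)$ count the tasks in $X$ whose $\nu$-label is at most $s$.

The law of $(X(s))_{0\le s\le1}$ is that of independent Poisson processes, reweighted by $\varphi(X(1))$. Put $h_s(x)=\mathbb E\varphi(x+N_{1-s})$, where $N_{1-s}$ has independent Poisson entries of means $(1-s)\lambda_n$. By Doob's $h$-transform, coordinate $(n,a)$ jumps at rate $\lambda_n\rho_s(n,a)$, where

$$
\rho_s(n,a)=\frac{h_s(X(s-)+e_{n,a})}{h_s(X(s-))}\in[0,1].
$$

Here $e_{n,a}$ is a unit vector, and $\rho\le1$ because $\varphi$ is nonincreasing. Define $q_s(n)=\sum_a\rho_s(n,a)$.

Let $s$ run from 0 to $1/R$, and generate class-$n$ copies as follows.

- If $q_s(n)\ge R\ell$, choose numbers $0\le f_s(n,a)\le\rho_s(n,a)$ with sum $R\ell$, filling the largest ages first. At a jump of coordinate $(n,a)$, create a copy with probability $f_s(n,a)/\rho_s(n,a)$. Its partner is the probe that caused the jump.
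- If $q_s(n)<R\ell$, create copies without partners at rate $\lambda_nR\ell$.

A copy created at $s$ receives credit $q_s(n)$ and an independent uniform arrival slot in $\nu$.

In both cases class-$n$ copies appear with the constant intensity $\lambda_nR\ell$. Counting processes with deterministic intensities and no common jumps are independent Poisson processes (Watanabe's theorem [14, Ch. II]). The class totals are therefore independent Poisson variables of means $\lambda_n\ell$, which proves (i).

If $f_s(n,a)>0$, the ages above $a$ have total $\rho$-mass less than $R\ell$. Since $\rho\le1$,

$$
a\ge\sum_{a'\le a}\rho_s(n,a')>q_s(n)-R\ell .
$$

This proves (ii).

For (iii), put $X_n=\sum_aX_{n,a}$. The credits are predictable, so the expected total credit of the class-$n$ copies is

$$
R\ell\;\mathbb E\int_0^{1/R}\lambda_nq_s(n)\,ds=R\ell\;\mathbb E[\text{number of class-}n\text{ probes}]=\ell\,\mathbb EX_n .
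$$

Let $G_n(\nu)$ count the class-$n$ tasks that were offloaded before $t_\nu$ and have age at most $A_n-\ell$ in slot $t_\nu$. No task that young has been dropped by its device. Hence $\mathbb EX_n+\mathbb EG_n(\nu)=\lambda_n(A_n-\ell)$, and

$$
\mathbb E\sum_{j\text{ copy of class }n}(A_n-\ell-q_j)=\ell\,\mathbb EG_n(\nu).
$$

A task offloaded at age $a$ contributes to $G_n(\nu)$ only when its age at $t_\nu$ lies in $(a,A_n-\ell]$. Frame starts are $\ell$ slots apart, so this happens for at most $(A_n-a)/\ell$ frames. Multiplying by $v_n/A_n$ and summing proves (iii). ∎

Name the copies $(n,r,i)$ in order of creation, and put $\hat Y[t]=(\hat Y_\nu)_{\nu\ni t}$. Lemmas 1(ii) and 2(i), applied from the top level downward, give the following property.

> **(★)** The copies, credits and partners of all frames strictly containing $\nu$ are $\mathcal G_\nu$-measurable. For each $t\in\nu$, given $\mathcal G_\nu$, the arrays $\hat Y_\mu$ with $t\in\mu\subseteq\nu$ are independent and have their reference laws.

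Thus $\hat Y[t]$ has the law of $Y[t]$ for every $t$. Arrays of different frames at the same level need not be independent. The next subsection deals with this.

### 5.3 Replaying the Reference Schedule

An *account* on a frame $\nu$ is a family $(J_t)_{t\in\nu}$ of nonnegative random variables in the reference system with $\sum_tJ_t\le1$.

**Lemma 3.** *For an account on $\nu$, put $x_t=\mathbb E[J_t\mid Y[t]]$. There are $\{0,1\}$-valued functions $\chi_t$ of $Y[t]$ such that*

$$
\sum_{t\in\nu}\mathbb E[J_t(1-\chi_t)]\le\varepsilon^3\sum_{t\in\nu}\mathbb EJ_t, \tag{7}
$$

$$
\sum_{t\in\nu,\ t>\tau}\mathbb E[x_t\chi_t\mid Y[\tau]]\le y+1\qquad\text{for every }\tau\in\nu. \tag{8}
$$

*Proof.* Define

$$
r_\tau=\sum_{t\in\nu,\,t>\tau}\mathbb E[x_t\mid Y[\tau]],\qquad \chi_\tau=\mathbf 1\{r_\tau\le y\},\qquad W=\sum_tx_t .
$$

For an increasing or decreasing sequence of $\sigma$-fields $\mathcal A_t$ and variables $H_t\ge0$, the dual form of Doob's inequality states that

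$$
\Big\|\sum_t\mathbb E[H_t\mid\mathcal A_t]\Big\|_p\le p\,\Big\|\sum_tH_t\Big\|_p .
$$

To see this, pair the left side with $g\ge0$ of unit norm in $L^{p/(p-1)}$. Then use Hölder's inequality and Doob's bound $\|\max_t\mathbb E[g\mid\mathcal A_t]\|_{p/(p-1)}\le p$.

By independence of the arrays, conditioning on $Y[t]$ can be done in two steps. First condition on the frames that start by $t$, and then on those that end at or after $t$. The first family increases with $t$ and the second decreases. Two applications of the inequality give

$$
\mathbb EW^p\le p^{2p}\,\mathbb E\Big(\sum_tJ_t\Big)^p\le p^{2p}\sum_t\mathbb EJ_t .
$$

Since $r_t\le\mathbb E[W\mid Y[t]]$ and $p\ge2$, Jensen's inequality yields

$$
\sum_t\mathbb E[x_t(1-\chi_t)]\le y^{1-p}\sum_t\mathbb E[x_tr_t^{p-1}]\le y^{1-p}\,\mathbb EW^p .
$$

Now $y^{1-p}p^{2p}=y\,3^{-p}\le y/K=\varepsilon^3$, which proves (7).

For (8), let $E_i(\tau)$ be the set of slots $t>\tau$ in $\nu$ whose smallest common frame with $\tau$ has level $i$. For such $t$, the variable $\mathbb E[x_t\mid Y[\tau]]$ is the conditional expectation of $J_t$ given the arrays of the common frames. Hence

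$$
w_i(\tau):=\sum_{t\in E_i(\tau)}\mathbb E[x_t\mid Y[\tau]]\le1 .
$$

If $t\in E_i(\tau)$ and $i'>i$, then $E_{i'}(t)=E_{i'}(\tau)$ and $w_{i'}(t)=w_{i'}(\tau)$. So $r_t\ge\sum_{i'>i}w_{i'}(\tau)$.

Let $i_0\ge0$ be the least index with $\sum_{i'>i_0}w_{i'}(\tau)\le y$. Then $\chi_t=0$ on $E_i(\tau)$ for every $i<i_0$. The left side of (8) is therefore at most $\sum_{i\ge i_0}w_i(\tau)\le y+1$. ∎

We apply Lemma 3 to two kinds of accounts.

- Each task name $j$ has an account on its arrival frame, with $J_t=\mathbf 1\{j\text{ is offloaded by }\alpha^*_t\}$.
- Each buffered VM $m$ has an account on every frame $\nu$ of its level. Here $J_t$ is the number of tasks that $\alpha_t^*$ sends to $m$, divided by $2\Gamma_m\ell_\nu$. This is an account by (5).

Remove $(j,m)$ from $\alpha_t^*$ whenever $\chi_t=0$ for the account of $j$ or that of $m$, and call the result $\alpha_t^\circ$. By (3), (4) and (7), its expected total value $U^\circ$ satisfies

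$$
U^\circ\ge(1-3\varepsilon)U^*-\varepsilon\Lambda T-O(1). \tag{9}
$$

Using fresh randomness, draw a *shadow action* $\hat\alpha_t$ from the conditional law of $\alpha_t^\circ$ given $Y[t]=\hat Y[t]$. It is a feasible action on copies and has the law of $\alpha_t^\circ$. Write $\hat J_t$ for its usage of an account, and $\hat I_m(t)$ for the number of copies it sends to $m$.

**Lemma 4.** *Consider an account on $\nu$.*

*(i) For the account of a name $j$, given $\mathcal G_\nu$ and the copies of $\nu$ with their credits, $\sum_t\hat J_t$ has expectation at most $\mathbf 1\{\text{copy }j\text{ exists}\}$.*

*(ii) For the account of a VM $m$, we have $\mathbb E[\sum_{t\in\nu}\hat I_m(t)\mid\mathcal G_\nu]\le\sum_{t\in\nu}u_m(t)+\Gamma_mD_m$.*

*(iii) Let $\tau\in\nu$. Let $H\ge0$ be determined by the copies and partners of $\nu$ and by ABO's actions up to slot $\tau$. Then*

$$
\mathbb E\Big[H\sum_{t\in\nu,\,t>\tau}\hat J_t\Big]\le(y+1)\,\mathbb EH .
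$$

*Proof.* By (★), each term in (i) equals the corresponding reference expectation given $(Y_\mu)_{\mu\supseteq\nu}$, evaluated at the copy counts. The same holds in (ii) with $\mu\supsetneq\nu$. The conditioning does not depend on $t$. The claims follow because the reference schedule offloads a task at most once and obeys (5).

For (iii), let $J_t^\circ\le J_t\chi_t$ be the usage of the account by $\alpha_t^\circ$. For $t>\tau$ define

$$
g_t(Y[\tau])=\mathbb E\big[\,\mathbb E[J_t^\circ\mid Y[t]]\ \big|\ Y[\tau]\big].
$$

We claim that $\mathbb E[H\hat J_t]=\mathbb E[Hg_t(\hat Y[\tau])]$. This is immediate if $t$ and $\tau$ lie in the same level-0 frame.

Otherwise let $\mu$ be the largest frame that contains $t$ but not $\tau$. Then $\mu\subsetneq\nu$ and $t_\mu>\tau$, so $H$ is $\mathcal G_\mu$-measurable. The frames common to $t$ and $\tau$ are those strictly containing $\mu$. Hence (★) gives $\mathbb E[\hat J_t\mid\mathcal G_\mu]=g_t(\hat Y[\tau])$, which proves the claim.

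Finally, $\sum_{t>\tau}g_t\le y+1$ at every argument, by (8). ∎

**Lemma 5.** *For each buffered VM $m$,*

$$
\sum_t\mathbb E[\sigma_m(t)\hat I_m(t)]\le\sum_{t\le T}\mathbb E[\sigma_m(t)I_m(t)]+14\,\varepsilon\beta_m\Gamma_mT+O(1).
$$

*Proof.* Omit the index $m$, and let $\ell$ be the frame length at its level. We use

$$
\sum_{t\le T}I(t)\le2\Gamma T+2B,\qquad I(t)\le\Gamma D,\qquad \Gamma\ell/B\le2F^2/K .
$$

Squaring (1) gives $Z(t+1)^2\le Z(t)^2+2Z(t)(I(t)-u(t))+\Gamma D\,I(t)+4\Gamma^2$. Summing and multiplying by $\beta/(2B)$, we obtain

$$
\sum_{t\le T}\sigma(t)u(t)\le\sum_{t\le T}\sigma(t)I(t)+\frac{3F}{K}\beta\Gamma T+O(1). \tag{10}
$$

Within a frame $\nu$ we have $\sigma(t)\le\sigma(t_\nu)+\sum_{t_\nu\le\tau<t}\beta I(\tau)/B$. We bound the contributions of the two parts separately.

The toll $\sigma(t_\nu)$ is $\mathcal G_\nu$-measurable and at most $2\beta$. A toll falls by at most $2\beta\Gamma/B$ per slot. By Lemma 4(ii) and $D\le\ell/F$,

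$$
\mathbb E\sum_{t\in\nu}\sigma(t_\nu)\hat I(t)\le\mathbb E\sum_{t\in\nu}\sigma(t)u(t)+\beta\Gamma\ell\Big(\frac{4F^2}K+\frac2F\Big).
$$

By Lemma 4(iii) with $H=\beta I(\tau)/B$, the second part contributes, over all frames, at most

$$
(y+1)\,2\Gamma\ell\,\frac\beta B\sum_{\tau\le T}\mathbb EI(\tau)\le\frac{8(y+1)F^2}K\beta\Gamma T+O(1).
$$

Combine these bounds with (10). By (3), the coefficients of $\beta\Gamma T$ total at most $(\tfrac14+\tfrac13+4+\tfrac{26}3)\varepsilon<14\varepsilon$. ∎

### 5.4 The Utility Guarantee

**Theorem 2.** *Suppose that arrivals are Poisson as in Section 3 and that Assumptions 1 and 2 hold. With $\varepsilon=(3\lceil\ln K\rceil^2/K)^{1/3}$, ABO satisfies*

$$
U\ge(1-9\varepsilon)\,U^*-17\,\varepsilon\Lambda T-O(1).
$$

*In particular, $U\ge(1-9\varepsilon)U^*-O(1)$ when all VMs are unbuffered.*

*Proof.* The claim is trivial if $\varepsilon>1/9$, so assume otherwise.

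In the shadow action $\hat\alpha_t$, replace each copy by its partner. Omit copies that have no partner or whose partner was offloaded before $t$. A probe cannot be dropped by its device during its frame, so the remaining partners are waiting. The result is a feasible real action.

Let $L_j(t)$ indicate that $j$ has a partner that was offloaded before $t$. Let $\ell_j$ be the length of the frame of $j$. Lemma 2(ii) gives

$$
P_t\ge\sum_{(j,m)\in\hat\alpha_t}\Big(v_j\frac{q_j-R\ell_j}{A_j}-v_jL_j(t)-\sigma_m(t)\Big), \tag{11}
$$

because every omitted pair contributes a nonpositive term on the right. By (3),

$$
\frac{q_j-R\ell_j}{A_j}=1-\frac{(R+1)\ell_j}{A_j}-\frac{A_j-\ell_j-q_j}{A_j}\ge1-3\varepsilon-\frac{A_j-\ell_j-q_j}{A_j}.
$$

Insert this in (11), sum over $t$ and take expectations. There are four terms.

1. The terms $(1-3\varepsilon)v_j$ total $(1-3\varepsilon)U^\circ$.
2. The terms $v_j(A_j-\ell_j-q_j)/A_j$ total at most $\Psi$, by Lemmas 4(i) and 2(iii).
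3. For the terms $v_jL_j(t)$, apply Lemma 4(iii) with $H=\mathbf 1\{\text{the partner of }j\text{ is offloaded in slot }\tau\}$. They total at most $y+1$ times the expected value of probes offloaded during their own frames. ABO never looks at labels, so that value is at most $V/R$. By (3), $(y+1)V/R\le3\varepsilon V$.
4. The shadow tolls exceed the real tolls by at most $14\varepsilon\Lambda T+O(1)$, by Lemma 5.

Substitute into (2), using $P_t\ge0$ outside the kept frames. The surplus and the real tolls cancel, leaving

$$
(1+3\varepsilon)V\ge(1-3\varepsilon)U^\circ-14\varepsilon\Lambda T-O(1).
$$

With (9), this gives $V\ge(1-9\varepsilon)U^*-15\varepsilon\Lambda T-O(1)$. The VMs drop value at most $\Lambda T/F\le2\varepsilon\Lambda T$, and they hold value $O(1)$ at time $T$. ∎

Thus, without server queues, a stretch of order $\eta^{-3}\log^2(1/\eta)$ brings ABO within a small fraction $\eta$ of clairvoyance in every network, including overloaded ones.

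*Remark.* Lemma 1 uses only that deleting unselected tasks leaves the selection unchanged. Greedy selection by decreasing bid also has this property. Suppose that all VMs are unbuffered and that such a rule always attains a fraction $\gamma$ of the maximum weight $P_t$. Then $V\ge\gamma(\sum_t\mathbb EP_t+\Psi)$, so the bound of Theorem 2 holds multiplied by $\gamma$.

### 5.5 Sharper Bounds

**Theorem 3.** *Under Assumption 1, if all VMs are unbuffered and all classes have the same deadline $D$, then ABO satisfies $U\ge(1-4/\sqrt K)\,U^*-O(1)$.*

*Proof.* Assume $K>16$, and put $A=KD$. Use a single level of frames of length $\ell=F'D$, where $F'=\lceil\sqrt K/2\rceil$, and take $R=1$. The proofs of Lemmas 1 and 2 apply unchanged, and (4) holds with $F'$ in place of $F$.

For each frame $\nu$ except the last, take the copies of the *next* frame and shift their arrival slots back by $\ell$. Draw the whole sequence $(\alpha_t^*)_{t\in\nu}$ from its conditional law given that $Y_\nu$ equals these counts. Each copy is used at most once.

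If $q_j>2\ell$, the partner of $j$ waits throughout $\nu$ and has age at least $q_j-2\ell$ in each of its slots. Hence

$$
\sum_{t\in\nu}P_t\ge\sum_{j\text{ used}}v_j\frac{q_j-2\ell}A\ge\Big(1-\frac{3\ell}A\Big)\sum_{j\text{ used}}v_j-\sum_{\text{all copies }j}v_j\frac{A-\ell-q_j}A .
$$

By (2), (4) and Lemma 2(iii), $U\ge(1-3F'/K)(1-1/F')U^*-O(1)$. The loss is $1/F'+3(F'-1)/K\le4/\sqrt K$. ∎

Say that the constraints are *matroidal* if, in every slot and for every finite collection of tasks, the subsets that can be offloaded together form a matroid. An example is the channel assignment of [1] when each device has one class and each usable channel carries one task.

**Theorem 4.** *Under Assumption 1, if all VMs are unbuffered and the constraints are matroidal, then ABO satisfies $U\ge(1-1/K)\,U^*-O(1)$ for arbitrary deadlines.*

*Proof.* For each class and arrival slot, consider adding one hypothetical task with an independent identifier. Each is added separately. For $t\ge A_n$, let $\theta_n(t)$ count the ages in $\{1,\dots,A_n-1\}$ for which the hypothetical class-$n$ task would still be waiting after slot $t$. Then $\theta_n(t+1)\le\theta_n(t)+1$.

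If $\theta_n(t)>0$, one of these tasks has age at least $\theta_n(t)$, and its presence has changed no action. By matroid exchange, it is spanned by the selected tasks that bid at least $v_n\theta_n(t)/A_n$. Feasibility depends only on counts, so every additional class-$n$ task is spanned by them too.

Take any feasible set of additional tasks, with $x_n$ tasks of class $n$. For each $c>0$, its members with $v_n\theta_n(t)/A_n\ge c$ lie in the span of the selected tasks that bid at least $c$. They are therefore no more numerous than those tasks. Integrating over $c$ gives

$$
P_t\ge\sum_nx_nv_n\theta_n(t)/A_n . \tag{12}
$$

Put $g_n(t)=A_n-1-\mathbb E\theta_n(t)\ge0$. By the Mecke equation, $\lambda_ng_n(t)$ is the expected number of class-$n$ tasks that have age below $A_n$ in slot $t$ and have been offloaded by then. Therefore

$$
\sum_n\frac{v_n\lambda_n}{A_n}\sum_{t=A_n}^Tg_n(t)\le\Psi .
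$$

Apply (12) to the counts of an optimal schedule for the independent reference system. A task arriving in slot $r$ is offloaded in a slot $t\in[r,r+D_n-1]$, and for such $t$,

$$
\mathbb E\theta_n(t)\ge\mathbb E\theta_n(r+D_n-1)-(D_n-1)=A_n-D_n-g_n(r+D_n-1).
$$

In expectation, at most $\lambda_n$ class-$n$ arrivals of slot $r$ are offloaded. Ignoring $O(1)$ slots at each end, we get $\sum_t\mathbb EP_t\ge(1-1/K)U^*-\Psi-O(1)$. Equation (2) completes the proof. ∎

## 6 Performance Limits

The order of the loss in Theorem 4 is optimal, even for policies that know all the statistics.

**Theorem 5.** *For every integer $K\ge1$ there is an instance with Poisson arrivals, one unbuffered VM, matroidal constraints, all deadlines equal to 2, and an independent stationary Markov environment, on which every online policy of stretch $K$ satisfies*

$$
\limsup_{T\to\infty}U/U^*\le1-\frac1{64K}.
$$

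*Proof.* Let $h=4K$. Let $i(t)$ be the stationary simple random walk on $\{1,\dots,h\}$ that stays put when a step would leave this set. Its stationary law is uniform. Put $z_t=i(t)/h$ and $\bar z=\mathbb Ez_t\le5/8$.

Let $C$ be a large integer. Class 0 has value 1 and rate $C$. Class $i\in\{1,\dots,h\}$ has value $i/h$ and rate $3C$. Slot $t$ can serve any $2C$ tasks from classes 0 and $i(t)$.

Slot $t$ earns at most $2Cz_t$, plus $1-z_t$ for each class-0 task served. Condition on all arrivals. A class-0 task arriving in slot $r$ is served at a stopping time $\tau\le r+2K-1$. If it is never served, set $\tau=r+2K-1$, which can only increase the bound.

The drift of $z_t$ is negative only in state $h$, where it equals $-1/(2h)$. That state has probability $1/h$. Optional stopping gives $\mathbb Ez_\tau\ge\bar z-K/h^2$, so

$$
U\le CT\Big(1+\bar z+\frac1{4h}\Big).
$$

The clairvoyant scheduler can serve up to $C$ class-0 arrivals of slot $r$ in whichever of slots $r$ and $r+1$ has the smaller $z$. It fills the remaining places of each slot $t$ with new tasks of class $i(t)$. Since

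$$
\mathbb E\min\{z_r,z_{r+1}\}=\bar z-\frac{h-1}{2h^2}\le\bar z-\frac3{8h},
$$

it earns at least $C(1+\bar z+\frac3{8h})-O(\sqrt C)$ per slot. As $1+\bar z+\frac3{8h}<2$, the relative gap exceeds $1/(16h)$ for large $C$. ∎

Two further examples explain the form of Theorem 2.

**The server term cannot be removed.** Take one class of value 1 and deadline 2, and $M$ buffered VMs. One task can be offloaded, to any VM, in each odd slot. In each even slot an independently chosen uniform VM can complete one task, and there is no other service. The clairvoyant scheduler completes at least $1-e^{-\lambda}$ tasks per two slots in expectation. An online policy of stretch $K$ completes each offloaded task with probability at most $K/M$. The ratio tends to zero as $M$ grows.

**Assumption 1 cannot be removed.** Take two classes of value 1 and deadline 2. Let the environment offer service only when exactly one task of each class arrives after $2K$ slots without arrivals. In that slot it can serve either one task or the other. In the next slot it can serve one task of a uniformly chosen class. As the rates tend to zero, the clairvoyant scheduler earns 2 per such event. An online policy of stretch $K$ earns at most $3/2+o(1)$ in expectation.

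## 7 Conclusion

For Poisson tasks executed in the slot in which they are offloaded, age-based scheduling with a constant deadline stretch comes arbitrarily close to the clairvoyant optimum. The stretch is independent of the network and of any channel process that is independent of the arrivals. Server queues with one deadline each add only a vanishing fraction of server capacity to the loss.

Several questions remain. The optimal loss is $\Theta(1/K)$ for matroidal constraints, but in general we place it only between order $1/K$ and order $(\log^2K/K)^{1/3}$. The constants of Theorem 2 make it informative only for large $K$. Our results also do not cover the general i.i.d. arrivals, divisible tasks, concave utilities or periodic channel assignment considered in [1].
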